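# Exact Termination of Clustering by Synchronization: A Corrected Criterion and Iteration Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering by synchronization (SynC) moves each of $n$ points in $[0,1]^d$ toward its $\varepsilon$-neighbors by a Kuramoto update and reports the groups that end up together. Its running time is $O(Tn^2d)$, where $T$ is the number of iterations. Jørgensen and Assent gave a criterion intended to certify that the current neighborhoods are the final clusters, but no bound on $T$.

We show that their theorem fails for every $d\ge3$ and $\varepsilon\le1$. We replace it by a test on centroids that is correct in every dimension and, for each dataset and all but countably many radii, is eventually met. We then bound the number of iterations. Suppose that $d\le3$, or that $\varepsilon$ is below an explicit threshold depending on $d$. Then only $O(n^2\min\{d/\varepsilon^2,n^2\})$ iterations contain two neighbors more than $\varepsilon/2$ apart. If, in addition, $\varepsilon$ is randomly perturbed by a relative amount of order $2^{-n}$, the test is met after $O(n^2\min\{d/\varepsilon^2,n^2\}\log n)$ iterations in expectation, on every dataset. For larger radii in dimension $d\ge4$, our bound is exponential in $n\log n$.

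## 1 INTRODUCTION

SynC [3] defines clusters through a dynamical system. Nearby points attract each other, and two points belong to the same cluster if they eventually remain neighbors forever. Since the definition refers to an infinite process, an exact algorithm needs a certificate that the neighborhoods will not change again. It also needs a guarantee that such a certificate appears, preferably soon.

The original algorithm stops when an order parameter is close to 1, which certifies nothing. The EGG-SynC paper of Jørgensen and Assent [9] addresses this problem. Its main result, Theorem 4.7 of [9], states that the neighborhoods are the final clusters once a geometric criterion holds. It does not say that the criterion will ever hold. To our knowledge, no polynomial bound on the number of iterations of exact SynC has been published, even in the plane.

**Our contributions.** Working in exact real arithmetic, we prove the following.

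- Theorem 4.7 of [9] has a four-point counterexample for every $d\ge3$ and $\varepsilon\le1$ (Proposition 4.1).
- A criterion based on centroids is correct for all $d$ and $\varepsilon$. Unless two final centroids are exactly $\varepsilon$ apart, it detects the final neighborhoods, with a delay that is doubly logarithmic in the inverse distance to such a tie (Theorem 4.7).
- We determine, up to $O(\varepsilon^3)$, how wide a gap in the pairwise distances is needed to certify termination in each dimension (Corollary 4.8).
- Let $d\le3$ or $\varepsilon^2d(\tau_d+1)\le6$, where $\tau_d$ is the kissing number. Then the squared distances between neighbors, summed over the entire infinite run, total at most $400dn^2$ (Theorem 4.12). For fixed $d$ and $\varepsilon$ in this range, and a slightly randomized radius, the exact clustering is found in $O(n^2\log n)$ expected iterations (Theorem 4.13).

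For the default radius $\varepsilon=0.05$ of [9], the last result covers all $d\le8$. This includes seven of the nine real-world datasets studied there.

## 2 RELATED WORK

SynC is due to Böhm et al. [3]. FSynC [7] accelerates its neighborhood queries but keeps its stopping rule. EGG-SynC [9] is the closest work to ours, and we use its definition of a cluster. Its grid structure reduces the cost of one iteration, whereas we study the number of iterations.

Each coordinate of SynC is a symmetric averaging system, and such systems are known to converge [11]. Chazelle [6] bounds their $s$-energy and applies the bound to Kuramoto oscillators. Our exponential estimate for arbitrary parameters is a direct application of his theorem.

Replacing the sine by the identity gives the Hegselmann–Krause model. It freezes in polynomial time [2], and Martinsson [12] proved the bound $O(n^4)$ in every dimension. Ye and Goel [18] recently gave a lower bound of $\Omega(n^3)$. The multidimensional upper bounds use a truncated quadratic energy [13], which decreases because the potential of the linear force is constant on the boundary of a neighborhood. For $d\ge2$, the potential $\sum_k(1-\cos z_k)$ of the SynC force is not constant on the sphere $|z|=\varepsilon$, so that argument does not carry over. We multiply the quadratic energy by a concave function of position, and the resulting gain pays for the nonlinearity. Spatial weights of this kind are familiar from monotonicity formulas for geometric flows [16].

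Several auxiliary ideas also have precedents. Cubic contraction of isolated clusters is known for blurring mean shift [5, 17]. Lemma 4.4 adapts the variance proof of Jung's theorem to two sets. Lemma 4.10 is a degree-normalized analogue of eigenvalue bounds for graphs without large induced stars [1, 10], and its proof uses the Caro–Wei argument [4]. Perturbing the input to exclude near-ties is the idea of smoothed analysis [15].

## 3 CLUSTERING BY SYNCHRONIZATION

A dataset consists of $n\ge2$ points $x_1^0,\dots,x_n^0\in[0,1]^d$. The radius satisfies $0<\varepsilon\le\sqrt d$, since larger radii behave like $\sqrt d$. With $|\cdot|$ the Euclidean norm and the sine applied coordinatewise, the update is

$$
x_i^{t+1}=x_i^t+\frac1{|N_i^t|}\sum_{j\in N_i^t}\sin(x_j^t-x_i^t),\qquad N_i^t=\{j:|x_j^t-x_i^t|\le\varepsilon\}. \tag{1}
$$

We have $5/6\le(\sin\zeta)/\zeta\le1$ for $0<|\zeta|\le1$. Each coordinate of $x_i^{t+1}$ is therefore a convex combination of the corresponding coordinates of its neighbors, itself included, with all weights at least $5/(6n)$. In particular, the axis-parallel bounding box of a set with no outside neighbors cannot grow.

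Following [9], a *cluster* is a nonempty set that, from some iteration on, is the neighborhood of each of its members. When being neighbors is an equivalence relation, we say that the neighborhoods *form a partition* and call its classes *blocks*. The neighborhoods are *final* if they form a partition and never change again. In that case the blocks are exactly the clusters.

An iteration is *tight* if all neighbors are within distance $\varepsilon/2$ of each other, and *loose* otherwise. The criterion of [9, Definition 4.2] requires two things:

1. The iteration is tight.
2. Whenever $\varepsilon<|x_i-x_j|\le\varepsilon+\delta$, the point $x_i$ is farther than $\varepsilon$ from the bounding box of the neighborhood of $x_j$.

Here $\delta=\varepsilon-\varepsilon\sqrt{15/16}+\varepsilon/2-\sin(\varepsilon/2)$.

## 4 EXACT TERMINATION OF SYNC

We first give a correct criterion. We then bound the number of loose iterations, and finally combine the two results into a bound on the stopping time.

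### 4.1 Exact termination criterion

The criterion of [9] compares a fixed point with the region in which another block can move. This misses the case in which two blocks meet because both contract.

**Proposition 4.1 (Counterexample).** *For every $d\ge3$ and $\varepsilon\le1$, there are four points that satisfy the criterion of [9] with two blocks but form a single cluster. This remains true for any other value of $\delta$.* The proof is in Appendix A.

We instead compare the locations to which the blocks contract. For a block $C$, let $\mu(C)$ be its centroid and $\Delta(C)$ its diameter, and put

$$\rho(C)=\tfrac16\,\Delta(C)\min\{\Delta(C),1\}^2 .$$

**Definition 4.2 (Centroid Criterion).** The criterion holds at an iteration if the neighborhoods form a partition and all distinct blocks $C,C'$ satisfy

$$|\mu(C)-\mu(C')|>\varepsilon+\rho(C)+\rho(C').$$

The *margin* of a partition is the minimum of $\big||\mu(C)-\mu(C')|/\varepsilon-1\big|$ over distinct blocks. It is $\infty$ if there is only one block.

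The criterion does not require a tight iteration. To test for a partition, label each point by the least index in its neighborhood and check that two points are neighbors exactly when their labels agree. The whole test thus takes $O(n^2d)$ operations, as does one update.

The next two lemmas describe the motion within a block and the distance between blocks.

**Lemma 4.3 (Contraction).** *Suppose that the neighborhoods form a partition. Let $C$ be a block whose bounding box has longest side $\ell$. After one update, its centroid is unchanged and all its points are within $\rho(C)$ of the centroid. Its new diameter is at most $\Delta(C)\ell^2/2$, and its new longest side is at most $\ell^3/2$.* The proof is in Appendix B.

**Lemma 4.4 (Distance of convex hulls).** *Let*

$$\kappa_d=1-\frac12\left(\frac1{\lceil(d+1)/2\rceil}+\frac1{\lfloor(d+1)/2\rfloor}\right).$$

*Suppose that two finite sets in $\mathbb R^d$ have diameter at most $a$, and that all distances between them exceed $b\ge a$. Then the distance between their convex hulls exceeds $\sqrt{b^2-\kappa_da^2}$.* The proof is in Appendix C.

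Two further lemmas show that the criterion is reached. Put $q_k=2^{-(3^k-1)/2}$.

**Lemma 4.5 (Tight iterations).** *At most $2d(4n)^{n-1}/\varepsilon$ iterations are loose. At a tight iteration the neighborhoods form a partition, and two consecutive tight iterations have the same partition.* The proof is in Appendix D.

**Lemma 4.6 (Detection).** *Suppose that the neighborhoods form the same partition at iterations $t,\dots,t+k$, with margin greater than $2q_k$. Then the centroid criterion holds at iteration $t+k$.* The proof is in Appendix E.

**Theorem 4.7 (Gathering Clusters).** *For every dimension, dataset and radius, the following hold.*

1. *If the centroid criterion holds at iteration $t$, the neighborhoods at $t$ are final.*
2. *The neighborhoods become final at some first iteration $t^*$. If their margin $\gamma$ is positive, the criterion holds at $t^*+k$ whenever $2q_k<\gamma$. The delay is thus $O(\log\log(1/\gamma))$ as $\gamma\to0$.*
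3. *For a fixed dataset, $\gamma=0$ for at most countably many radii.*

*Proof.* (1) Suppose that the partition is unchanged from $t$ through $t'$. By Lemma 4.3, its centroids are constant and its diameters do not increase through $t'+1$. At $t'+1$, each point of a block $C$ is therefore within $\rho(C)$ of $\mu(C)$, both evaluated at $t$. Points of different blocks are more than $\varepsilon$ apart, and points of one block remain neighbors. The claim follows by induction.

(2) By Lemma 4.5, all sufficiently late iterations are tight and have the same partition. Now apply Lemma 4.6.

(3) The configuration at any iteration is determined by the dataset and a finite sequence of neighbor relations. As $\varepsilon$ varies, only countably many configurations, and hence countably many centroid distances, can occur. If $\gamma=0$, then $\varepsilon$ is one of these distances. □

The theorem also gives a test that uses only pairwise distances, with an optimal leading constant.

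**Corollary 4.8 (Distance gap).** *Let $0<a\le\varepsilon/2$ and $b>a$. If no pairwise distance lies in $(a,b]$ and*

$$b^2\ge(\varepsilon+a^3/3)^2+\kappa_da^2,$$

*then the neighborhoods are final. For $d\ge2$ and $\varepsilon\le1$, this conclusion can fail whenever $b^2<\varepsilon^2+\kappa_da^2-a^6/18$.*

*Proof.* The iteration is tight, and its blocks have diameter at most $a$. By Lemma 4.4, their centroids are more than $\varepsilon+a^3/3$ apart, so Theorem 4.7 applies. Appendix A gives the examples for the second claim. □

For $a=\varepsilon/2$, the gap must therefore extend beyond $\varepsilon$ by $(\sqrt{1+\kappa_d/4}-1)\varepsilon+O(\varepsilon^3)$. The coefficient is about $0.031$ for $d=2$ and $0.061$ for $d=3$, and it tends to about $0.118$. The corresponding coefficient of $\delta$ in [9] is about $0.032$.

### 4.2 Weighted energy

We now replace the exponential count of Lemma 4.5 by a polynomial one. The kissing number $\tau_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles of at least $60^\circ$. It is nondecreasing in $d$, with $\tau_3=12$ [14] and $\tau_8=240$ [8]. A volume comparison gives $\tau_d\le3^d-1$.

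**Definition 4.9 (Admissible parameters).** The pair $(d,\varepsilon)$ is *admissible* if $d\le3$ or $\varepsilon^2d(\tau_d+1)\le6$.

Fix one iteration, omit its index, and mark values at the next iteration by a prime. Let $E$ be the set of ordered pairs of neighbors, including all pairs $(i,i)$. With $v_i=x_i'-x_i$, define

$$
P=\sum_E|\sin(x_j-x_i)|^2,\qquad V=\sum_E|v_i|^2,\qquad S=\sum_E\left|\frac{v_i+v_j}2\right|^2 .
$$

The energy below gains a multiple of $S$, while the nonlinearity causes a loss that depends on $V$. If neighbors moved in opposite directions, $S$ could be much smaller than $V$. The geometry of neighborhoods limits this effect.

**Lemma 4.10 (Opposite motion).** *Let $\tau$ be the largest number of pairwise non-neighbors within one neighborhood. Then $\tau\le\min\{\tau_d,n\}$ and $V\le(\tau+1)S$.* The proof is in Appendix F.

Suppose that the points lie in an axis-parallel box of diagonal at most $L$. Translate its center to the origin, so that $|x_i|\le L/2$ at all iterations. For a constant $A\ge L^2/4$, define

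$$
H=\sum_{i,j}\max\{\varepsilon^2-|x_i-x_j|^2,0\}\left(A-\frac{|x_i|^2+|x_j|^2}2\right). \tag{2}
$$

Then $0\le H\le A\varepsilon^2n^2$. Put $\lambda=\min\{\varepsilon,1\}^2/5$. The inequality $\sin\zeta\ge\zeta-\zeta^3/6$ for $\zeta\ge0$ shows that each coordinate $\zeta$ of a difference of neighbors satisfies

$$\zeta=(1+\theta)\sin\zeta\quad\text{for some }\theta\in[0,\lambda]. \tag{3}$$

**Lemma 4.11 (Energy increment).** *Let $w=\max_E\big||x_i|^2-|x_j|^2\big|$. Then*

$$
\begin{aligned}
H'-H\ \ge\ &(4A-L^2)S-\big(2w+(1+\lambda)L\varepsilon\big)\sqrt{SP}\\
&-2A\lambda\big(\sqrt{VP}-V\big)-\varepsilon^2V+\tfrac{15}{16}\varepsilon^2P .
\end{aligned}\tag{4}
$$

The proof is in Appendix G.

**Theorem 4.12 (Total Interaction).** *Let $(d,\varepsilon)$ be admissible and put $B=\min\{d,4n^2\varepsilon^2\}$. For every dataset,*

$$\sum_{t\ge0}\sum_i\sum_{j\in N_i^t}|x_i^t-x_j^t|^2\le400Bn^2. \tag{5}$$

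*In particular, at most $800n^2\min\{d/\varepsilon^2,4n^2\}$ iterations are loose.*

*Proof.* A loose iteration contributes more than $\varepsilon^2/2$ to (5), so the second claim follows from the first. In each case below we prove

$$H'-H\ge\varepsilon^2P/50. \tag{6}$$

Summing (6) gives $\sum_tP\le50An^2$. By (3), the left side of (5) is then at most $(6/5)^2\cdot50An^2=72An^2$. We repeatedly use $\alpha X-\beta\sqrt{XP}\ge-\beta^2P/(4\alpha)$ for $\alpha>0$.

*Case 1: $d\ge4$ or $4n^2\varepsilon^2\le d$.* Take $L=\sqrt B$ and $A=3L^2$.

If $L<\sqrt d$, we first split the data into groups. Start with singletons and unite two groups whenever their bounding boxes are within distance $\varepsilon$. The diagonal of a united box is at most the sum of the two diagonals plus $\varepsilon$. The resulting boxes thus have diagonals at most $n\varepsilon\le L$, and they are pairwise more than $\varepsilon$ apart. Since boxes cannot grow, the groups never interact. Their squared sizes sum to at most $n^2$, so we may treat each group separately with the same $L$ and $A$.

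We claim that

$$\varepsilon^2(\tau+1)\le L^2/2,\qquad \varepsilon^2L^2(\tau+1)\le6.$$

The first inequality follows from $\tau\le n$ if $L=2n\varepsilon$, and from admissibility and $6/d\le d/2$ otherwise. The second follows from admissibility if $d\ge4$. If $d\le3$, it follows from the first because $L^4/2\le9/2$.

Now $w\le L\varepsilon$. Lemma 4.10 gives $\varepsilon^2V\le L^2S/2$ and $2A\lambda\sqrt{VP}\le1.2\sqrt6\,L\varepsilon\sqrt{SP}$. Since $3.2+1.2\sqrt6<6.14$, inequality (4) yields

$$
H'-H\ge10.5L^2S-6.14L\varepsilon\sqrt{SP}+\tfrac{15}{16}\varepsilon^2P\ge\left(\frac{15}{16}-\frac{6.14^2}{42}\right)\varepsilon^2P .
$$

This proves (6), and $72A=216B$.

In the remaining cases $B=d\le3$. Add constant coordinates so that the data lie in $[0,1]^3$, and take $L=\sqrt3$ and $A=5.5$. Then $4A-L^2=19$ and $72A=396\le400B$.

*Case 2: $\varepsilon\le\sqrt3/2$.* If the norms of two neighbors differ by $h\le\varepsilon$, their sum is at most $L-h$. As $\varepsilon\le L/2$, this gives $w\le\varepsilon(L-\varepsilon)$. Hence

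$$2w+(1+\lambda)L\varepsilon\le5.2\varepsilon-1.7\varepsilon^2 .$$

Lemma 4.10 gives $V\le13S$, so $1.7\sqrt S\ge0.47\sqrt V$ and $3.9S\ge0.4\varepsilon^2V$. With $2A\lambda=2.2\varepsilon^2$, inequality (4) yields

$$
\begin{aligned}
H'-H&\ge15.1S-5.2\varepsilon\sqrt{SP}+\varepsilon^2\big(1.6V-1.73\sqrt{VP}\big)+\tfrac{15}{16}\varepsilon^2P\\
&\ge\left(\frac{15}{16}-\frac{5.2^2}{60.4}-\frac{1.73^2}{6.4}\right)\varepsilon^2P\ \ge\ 0.022\,\varepsilon^2P .
\end{aligned}
$$

*Case 3: $\sqrt3/2<\varepsilon\le\sqrt3$.* Here $2w\le3/2\le\sqrt3\,\varepsilon$, so $2w+(1+\lambda)L\varepsilon\le3.82\varepsilon$. We have $10S-3.82\varepsilon\sqrt{SP}\ge-0.365\varepsilon^2P$. Since $15/16-0.365-0.55>1/50$, it suffices to show

$$R:=9S-\varepsilon^2V-11\lambda\big(\sqrt{VP}-V\big)\ge-0.55\varepsilon^2P.$$

The cube splits into eight cells of diameter $\sqrt3/2$, so $\tau\le8$ and $9S\ge V$.

- If $\varepsilon\le1$, then $R\ge-11\lambda P/4=-0.55\varepsilon^2P$.
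- If $1<\varepsilon^2\le2$, then $R\ge(3.2-\varepsilon^2)V-2.2\sqrt{VP}\ge-1.21P/(3.2-\varepsilon^2)$. This suffices because $\varepsilon^2(3.2-\varepsilon^2)\ge2.2$.
- If $2<\varepsilon^2\le3$, four cells of diameter $\sqrt{3/2}$ cover the cube, so $\tau\le4$ and $9S\ge1.8V$. Then $R\ge-1.21P/(4-\varepsilon^2)$, which suffices because $\varepsilon^2(4-\varepsilon^2)\ge3$. □

### 4.3 The number of iterations

The full algorithm applies (1) until the centroid criterion holds and then returns the blocks. By Theorem 4.7, any output is the exact clustering for the radius used. Let $T$ be the iteration at which the algorithm stops. Logarithms are to base 2.

**Theorem 4.13 (Stopping Time).** *Fix a dataset and an admissible pair $(d,\varepsilon_0)$, and put $W=n^2\min\{d/\varepsilon_0^2,n^2\}$.*

1. *If $\varepsilon=\varepsilon_0$ and every tight iteration has margin at least $\gamma\in(0,1/4]$, then $T=O(W\log\log(1/\gamma))$.*
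2. *If $\varepsilon$ is drawn once, uniformly from $[(1-\eta)\varepsilon_0,\varepsilon_0]$ with $0<\eta\le1/2$, then*

$$\mathbb E[T]=O\big(W(\log n+\log\log(2/\eta))\big).$$

*The implied constants are absolute. In particular, $\mathbb E[T]=O(W\log n)$ for $\eta\ge2^{-n}$.*

*Proof.* All radii considered are admissible and at least $\varepsilon_0/2$. By Theorem 4.12, at most $U=\lceil3200W\rceil$ iterations are loose.

Put $M_k=(U+1)(k+1)$. Among the first $M_k$ iterations, at least $(U+1)k+1$ are tight, and they form at most $U+1$ runs of consecutive iterations. Some run therefore has length at least $k+1$. By Lemmas 4.5 and 4.6, $T\ge M_k$ is possible only if some tight iteration before $M_k$ has margin at most $2q_k$. This proves (1).

For (2), a fixed configuration has at most $\binom n2+1\le n^2$ different neighbor relations as $\varepsilon$ varies. At iteration $t$ there are thus at most $n^{2t+2}$ possibilities for the configuration together with its neighbor relation. Each has at most $n^2/2$ pairs of blocks. All centroid distances before iteration $M_k$ therefore belong to a set of at most $n^{2M_k+2}$ numbers that does not depend on $\varepsilon$.

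If $T\ge M_k$, then $\varepsilon$ lies within $2q_k\varepsilon_0$ of this set. Hence

$$\Pr[T\ge M_k]\le\frac4\eta\,n^{2M_k+2}\,2^{-(3^k-1)/2}.$$

Since $U=O(n^4)$, there is a $k_0=O(\log n+\log\log(2/\eta))$ such that the right side is at most $2^{-k}$ for all $k\ge k_0$. Summing these tail bounds gives $\mathbb E[T]\le(U+1)(k_0+3)$. □

## 5 LOWER-BOUND EXAMPLES

Two examples limit how far these results can be strengthened.

### 5.1 Dependence on the number of points

Let $\varepsilon\le1/2$. On a line, place $m$ points at each of $1/2\pm\varepsilon$ and one point at $1/2$, as in the bridge example of [9]. By symmetry, the middle point stays fixed. While the outer groups are more than $\varepsilon/2$ from it, the neighborhoods do not form a partition, and each group moves by at most $\varepsilon/(m+1)$ per iteration. This lasts for at least $(m+1)/2>n/4$ iterations. The number of loose iterations can thus grow linearly in $n$ for fixed $d$ and $\varepsilon$.

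### 5.2 Dependence on the margin

Let $\varepsilon\le1$ and take the three points $(1/2\pm\varepsilon/4,0)$ and $(1/2,h)$, with $h\le\varepsilon$. While the third point is isolated, the distance $a_t$ between the first two satisfies

$$a_t^3/7\le a_{t+1}=a_t-\sin a_t\le a_t^3/6 .$$

The third point stays isolated as long as $a_t^2/4>\varepsilon^2-h^2$.

If $h<\varepsilon$, the three points eventually form one block. As $h\to\varepsilon$, this takes $\Theta(\log\log(1/(\varepsilon-h)))$ iterations. So no function of $n$, $d$ and $\varepsilon$ alone bounds the time at which the neighborhoods become final, and Theorem 4.13 needs some protection against near-ties.

If $h=\varepsilon$, the neighborhoods are final from the start but have margin zero, and the centroid criterion never holds. The exceptional radii of Theorem 4.7 therefore do occur.

## 6 CONCLUSION

The centroid criterion certifies the SynC clustering in every dimension and is reached except at exact ties. In dimensions up to three, and for small radii in higher dimensions, a weighted energy bounds the number of loose iterations by $O(dn^2/\varepsilon^2)$. With a slightly randomized radius, this gives an exact algorithm that uses a polynomial expected number of real operations.

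Two questions remain open. For $d\ge4$ and radii that are not admissible, we have only the exponential bound of Lemma 4.5. For fixed admissible parameters with $\varepsilon\le1/2$, we have not closed the gap between $\Omega(n)$ and $O(n^2)$ loose iterations.

## A PROOF OF PROPOSITION 4.1

Let $0<a\le\varepsilon/2$ and $h=\sqrt{\varepsilon^2-a^6/18}$. Take

$$C=\{(\pm a/2,0,0)\},\qquad C'=\{(0,\pm a/2,h)\}.$$

Add zero coordinates if $d>3$, and translate the points into the unit cube.

The bounding box of each set is a segment. Its squared distance from either point of the other set is $h^2+a^2/4>\varepsilon^2$. Hence the blocks are $C$ and $C'$, the iteration is tight, and the criterion of [9] holds for every $\delta$. Measuring distances to the corners of the box, as the formula in [9] does, only increases them.

By Lemma 4.3, one update brings each point within $a^3/6$ of its centroid. Coordinates that are constant on a block do not change. The two deviations from the centroids are therefore orthogonal to each other and to the offset $h$. Every squared distance between the sets is now at most $h^2+2(a^3/6)^2=\varepsilon^2$. All points thus form one block, which persists by Lemma 4.3. □

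For Corollary 4.8, replace the segments by regular simplices of side $a$ with $k=\lceil(d+1)/2\rceil$ and $l=\lfloor(d+1)/2\rfloor$ vertices. Center them in disjoint sets of $k-1$ and $l-1$ coordinates, and offset them by $h$ in the remaining coordinate. Every coordinate has range at most 1, so the configuration fits in the unit cube.

The squared circumradii are $a^2(1-1/k)/2$ and $a^2(1-1/l)/2$. Every squared distance between the simplices therefore equals $h^2+\kappa_da^2$. This exceeds $b^2$ by assumption, and it exceeds $\varepsilon^2$ because $\kappa_d\ge1/4$ for $d\ge2$. As above, the two blocks merge after one update.

## B PROOF OF LEMMA 4.3

All points of $C$ have neighborhood $C$, and the sine is odd. Their displacements therefore sum to zero. With $g(\zeta)=\zeta-\sin\zeta$ applied coordinatewise, (1) becomes

$$x_i'-\mu(C)=\frac1{|C|}\sum_{j\in C}g(x_i-x_j).$$

On $[-\ell,\ell]$ we have $|g(\zeta)|\le\ell^2|\zeta|/6$. Since $\ell\le\min\{\Delta(C),1\}$, it follows that $|x_i'-\mu(C)|\le\rho(C)$.

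On the same interval, $0\le g'\le\ell^2/2$. Subtracting the displayed formula for two points shows that each coordinate of their difference is multiplied by a factor of at most $\ell^2/2$ in absolute value. This gives the last two claims. □

## C PROOF OF LEMMA 4.4

Let $\alpha$ and $\beta$ be probability vectors on the two sets, with supports of sizes $k$ and $l$. Expanding the squares gives

$$
\begin{aligned}
\Big|\sum_p\alpha_pp-\sum_q\beta_qq\Big|^2={}&\sum_{p,q}\alpha_p\beta_q|p-q|^2\\
&-\frac12\sum_{p,p'}\alpha_p\alpha_{p'}|p-p'|^2-\frac12\sum_{q,q'}\beta_q\beta_{q'}|q-q'|^2 .
\end{aligned}
$$

Since $\sum\alpha_p^2\ge1/k$ and $\sum\beta_q^2\ge1/l$, this exceeds

$$b^2-a^2\left(1-\frac1{2k}-\frac1{2l}\right). \tag{7}$$

In particular, the convex hulls are disjoint.

Let $x,y$ be a closest pair of points of the hulls, written as convex combinations. By minimality, every $p$ used in $x$ satisfies $p-x\perp x-y$, and every $q$ used in $y$ satisfies $q-y\perp x-y$. Restricted to these points, the system

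$$\sum\alpha_p(p-x)=\sum\beta_q(q-y),\qquad\sum\alpha_p=\sum\beta_q=1$$

has rank at most $(d-1)+2$ and has a nonnegative solution. It therefore has a nonnegative solution with at most $d+1$ nonzero entries. That solution represents $x-y$ with $k+l\le d+1$, so (7) is at least $b^2-\kappa_da^2$. □

## D PROOF OF LEMMA 4.5

We use the case $s=1$ of [6, Theorem 1.1], which states the following. Let $n$ numbers in $[0,1]$ evolve along any sequence of undirected graphs with loops, and fix $0<\beta\le1/2$. Suppose that each number whose neighbors span an interval $[l,r]$ moves into $[l+\beta(r-l),\,r-\beta(r-l)]$. Then the length of the union of the edges, summed over all steps, is at most $(3/\beta)^{n-1}$.

By Section 3, every coordinate of SynC satisfies this hypothesis with $\beta=3/(4n)$. At a loose iteration, the coordinate lengths of some edge sum to more than $\varepsilon/2$. There are thus at most $2d(4n)^{n-1}/\varepsilon$ such iterations.

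At a tight iteration, being neighbors is transitive by the triangle inequality, as observed in [9, Lemma 4.3].

Suppose that $t$ and $t+1$ are both tight. By Lemma 4.4 with $a=\varepsilon/2$ and $b=\varepsilon$, the centroids of distinct blocks at $t$ are more than $\sqrt3\,\varepsilon/2$ apart. Every block has $\rho\le\varepsilon/12$. By Lemma 4.3, points from distinct blocks are at distance greater than $(\sqrt3/2-1/6)\varepsilon>\varepsilon/2$ at $t+1$. Since $t+1$ is tight, they are not neighbors. Points of the same block remain neighbors by Lemma 4.3. □

## E PROOF OF LEMMA 4.6

Let $\ell_j$ and $\Delta_j$ be the longest side and the diameter of a block at iteration $t+j$. We have $\ell_0\le1=q_0$, $\Delta_0\le\varepsilon$ and $q_{j+1}=q_j^3/2$. Lemma 4.3 and induction give $\ell_j\le q_j$ and $\Delta_j\le q_j\varepsilon$.

The centroids, and hence the margin, are constant during these iterations. Each centroid distance is thus either below $(1-2q_k)\varepsilon$ or above $(1+2q_k)\varepsilon$. In the first case the points of the two blocks would be neighbors at $t+k$, which is impossible. The second case implies the criterion, because $\rho\le\Delta_k\le q_k\varepsilon$ for every block. □

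## F PROOF OF LEMMA 4.10

Suppose that two neighbors of $x_i$ are more than $\varepsilon$ apart. Then neither equals $x_i$, and they subtend an angle greater than $60^\circ$ at $x_i$. Hence $\tau\le\tau_d$, and clearly $\tau\le n$.

It suffices to prove $V\le(\tau+1)S$ for each coordinate, so let the $v_i$ be real numbers. Put

$$X=\sum_{E,\ v_iv_j>0}|v_iv_j|,\qquad Y=\sum_{E,\ v_iv_j<0}|v_iv_j|.$$

Then $X+Y\le V$ and $2S=V+X-Y$. For $v_i\ne0$, let $g_i$ be the sum of $|v_j|$ over the neighbors $j$ with $v_iv_j>0$. It is positive because $i$ is its own neighbor. Let $O_i$ be the set of neighbors $j$ with $v_iv_j<0$.

Give each $j\in O_i$ an independent exponential clock of rate $|v_j|$. Select $j$ if it rings first among its neighbors in $O_i$. This has probability at least $|v_j|/g_j$, and the selected points are pairwise non-neighbors. Therefore $\sum_{j\in O_i}|v_j|/g_j\le\tau$.

Using $1\le\frac12(g_i/g_j+g_j/g_i)$ and the symmetry of $E$, we obtain

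$$Y\le\sum_{i:\,v_i\ne0}|v_i|g_i\sum_{j\in O_i}\frac{|v_j|}{g_j}\le\tau X .$$

Thus $Y-X\le\frac{\tau-1}{\tau+1}(X+Y)\le\frac{\tau-1}{\tau+1}V$, and $2S\ge2V/(\tau+1)$. □

## G PROOF OF LEMMA 4.11

All sums run over $(i,j)\in E$. For such a pair, write

$$
z=x_j-x_i,\quad\sigma=\sin z,\quad r=z-\sigma,\quad s=\frac{v_i+v_j}2,\quad y=v_j-v_i,\quad u=\sigma+y .
$$

Then $z=\sigma+r$ and $z'=u+r$.

**Identities from the update.** By (1), $\sum_{j\in N_i}(v_i-\sigma)=0$ for each $i$. Together with the symmetry of $E$, this gives

$$\sum y\cdot\sigma=-2V,\qquad-2\sum x_i\cdot v_i=\sum z\cdot\sigma . \tag{8}$$

It also gives $\sum c_i\,v_i\cdot(v_i-\sigma)=0$ for any real numbers $c_i$. Reversing the pairs gives $\sum c_j\,v_j\cdot(v_j+\sigma)=0$. Add these two equations and substitute $v_i=s-y/2$ and $v_j=s+y/2$. With $\bar c=(c_i+c_j)/2$, the result is

$$\sum\bar c\,(|\sigma|^2-|u|^2)=4\sum\bar c\,|s|^2+2\sum(c_j-c_i)\,s\cdot u . \tag{9}$$

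Taking all $c_i=1$ shows that $\sum|u|^2\le P$. By (3), $\sum|r|^2\le\lambda^2P$, so $\sum|z'|^2\le(1+\lambda)^2P$. We also have $\sum|y|^2\le4V$.

**Splitting the increment.** Put $\omega_i=A-|x_i|^2$, $\bar\omega=(\omega_i+\omega_j)/2$ and $k=\min\{|z'|^2,\varepsilon^2\}$. Pairs outside $E$ contribute zero to $H$ and a nonnegative amount to $H'$. Hence

$$
H'-H\ge\underbrace{\sum\bar\omega\,(|z|^2-k)}_{I_1}+\underbrace{\varepsilon^2\sum(\bar\omega'-\bar\omega)}_{I_2}+\underbrace{\sum k\,(\bar\omega-\bar\omega')}_{I_3}.
$$

**First term.** We have $|z|^2-k\ge|z|^2-|z'|^2=|\sigma|^2-|u|^2-2y\cdot r$. Apply (9) with $c_i=\omega_i$, and use $\bar\omega\ge A-L^2/4\ge0$ and the Cauchy–Schwarz inequality. This gives

$$I_1\ge(4A-L^2)S-2w\sqrt{SP}-2\sum\bar\omega\,y\cdot r .$$

By (3), each coordinate of $2\bar\omega r$ is the corresponding coordinate of $\sigma$ times a number in $[0,2A\lambda]$. Thus $|2\bar\omega r-A\lambda\sigma|\le A\lambda|\sigma|$. With (8), we obtain

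$$2\sum\bar\omega\,y\cdot r\le A\lambda\sum y\cdot\sigma+A\lambda\sum|y||\sigma|\le2A\lambda\big(\sqrt{VP}-V\big).$$

**Second term.** By symmetry and (8),

$$I_2=-\varepsilon^2\sum\big(2x_i\cdot v_i+|v_i|^2\big)=\varepsilon^2\sum z\cdot\sigma-\varepsilon^2V .$$

**Third term.** With $m=(x_i+x_j)/2$, we have

$$\bar\omega-\bar\omega'=s\cdot(m+m')+\tfrac14\big(|z'|^2-|z|^2\big).$$

Here $|m+m'|\le L$ and $k\le\varepsilon|z'|$. Moreover,

$$k(|z'|^2-|z|^2)\ge k(k-|z|^2)\ge-|z|^4/4\ge-\varepsilon^2|z|^2/4 .$$

It follows that

$$I_3\ge-(1+\lambda)L\varepsilon\sqrt{SP}-\frac{\varepsilon^2}{16}\sum|z|^2 .$$

Finally, $(1+\theta)-(1+\theta)^2/16\ge15/16$ for $0\le\theta\le1/5$. By (3), therefore, $\sum(z\cdot\sigma-|z|^2/16)\ge15P/16$. Adding the three terms gives (4). □
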